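# Global Behavior of Coordinate Ascent Variational Inference in Singular Models: Uniqueness, Cutoff and Traps

Claude

*Autonomous unpublished manuscript*

Plummer, Bhattacharya, Pati and Yang studied coordinate ascent variational inference (CAVI) for a singular model in standard form with real log canonical threshold (RLCT) $\lambda$ and multiplicity $m$. Their main theorem asserts that there are $m$ locally attracting fixed points, each with evidence lower bound (ELBO) $-\lambda\log n+O(1)$. We correct this count and give a global, quantitative theory. There is exactly one fixed point, and it attracts every initialization. We find the constant and the remainder in its ELBO, and the asymptotics of its spectral gap. We determine the worst-case number of sweeps needed to optimize the ELBO up to an additive constant. Finally, we allow a non-constant amplitude and the sampling noise of the true posterior. CAVI then recovers $\lambda$ from every initialization under an explicit condition with a sharp constant. Beyond that constant, it can be trapped at any of the larger exponents of the standard form.

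## 1. Introduction

Variational inference approximates a posterior proportional to $\gamma$ by maximizing
$$\mathrm{ELBO}(\rho)=\mathbb E_\rho\log\gamma-\mathbb E_\rho\log\rho\le\log\int\gamma$$
over a tractable family. For the mean-field family of product densities, the usual algorithm is CAVI, which optimizes one factor at a time.

Convergence of CAVI is known for two blocks under a correlation condition [3], for log-concave targets [4, 5], and under smoothness and transportation-information inequalities at a fixed point [6]. Uniqueness of the optimizer under strong concavity is proved in [7]. These results do not describe the dependence on the sample size at a singularity. Recent work on singular mixtures [8] concerns global or near-global maximizers of the ELBO, not the trajectory of CAVI.

Two papers are closest to ours. Bhattacharya et al. [2] show that some product density attains $-\lambda\log n-O(1)$ for a standard form. They also analyze the dynamics in dimension two, and we claim no novelty for qualitative convergence in that case. Plummer et al. [1] give a local analysis in every dimension, for large $n$, with constant amplitude and no noise.

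We improve Theorem 3.1 of [1] in three ways. Theorem 3.1 below gives uniqueness and global convergence for every $n$, together with exact asymptotics. In particular, the count of $m$ fixed points is incorrect when $m\ge2$. Theorem 3.2 gives the iteration complexity within $O(1)$ sweeps. Theorems 4.1 and 4.2 treat the full standard form and show that setting the amplitude to one is a real restriction.

Our main device is a change of variables in which CAVI moves a conserved quantity around a cycle. The $\ell^1$-nonexpansiveness of conservative order-preserving maps is due to Crandall and Tartar [9], and a version for flow networks appears in [10]. We quantify it by a Doeblin-type argument, and we borrow cumulative-flow comparisons from the theory of tandem queues. Our identity (A.6) is a mean-field version of an integration by parts used by Watanabe [11, 12].

Section 2 fixes notation. Section 3 treats the setting of [1], and Section 4 adds amplitude and noise. Section 5 lists open questions. The longer proofs are in the Appendix.

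## 2. Background

### 2.1. Problem Setup and Notation

Let $d,n\ge2$, let $\mathrm k\ne0$ be a vector of nonnegative integers, and let $h_j>-1$. The target is
$$\gamma(u)=u^{\mathrm h}\,b(u)\exp\{-nu^{2\mathrm k}+\sqrt n\,u^{\mathrm k}\xi(u)\},\qquad u\in[0,1]^d,\tag{2.1}$$
with $b>0$. An *initialization* is any product of probability densities on $[0,1]$. The *update* of coordinate $j$ replaces $\rho_j$ by
$$\rho_j^{\rm new}(u_j)\propto u_j^{h_j}\exp\big\{\mathbb E_{\rho_{-j}}[\log b-nu^{2\mathrm k}+\sqrt n\,u^{\mathrm k}\xi]\big\}.$$
As a function of $\rho_j$, the ELBO is a constant minus $\mathrm{KL}(\rho_j\|\rho_j^{\rm new})$. The update therefore increases it by exactly this divergence.

A *sweep* updates $1,\dots,d$ in order, and $\rho^{(t)}$ is the density after $t$ sweeps. Positive constants $c,C$ may change from line to line. They never depend on $n$, $t$ or the initialization.

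### 2.2. Singular Models

Resolution of singularities puts the posterior locally in the *standard form* (2.1) [11, 12]. The amplitude $b$ comes from the prior and the Jacobian, and $\xi$ is an empirical process. Put
$$J=\{j:k_j\ge1\},\qquad \lambda_j=\frac{h_j+1}{2k_j}\quad(j\in J).$$
The RLCT is $\lambda=\min_j\lambda_j$. The $m$ coordinates attaining it are called *minimal*. If the $\lambda_j$ are not all equal, let $\lambda'$ be their second smallest distinct value. Coordinates with $\lambda_j=\lambda'$ are called *critical*.

We call (2.1) a *monomial form* if $b\equiv1$, $\xi\equiv0$ and all $k_j\ge1$. This is the case analyzed in [1]. When $b\equiv1$ and $\xi\equiv0$, coordinates with $k_j=0$ simply decouple.

## 3. Convergence of the CAVI Algorithm

### 3.1. CAVI for the Monomial Form

For $a>0$ define
$$Z_a(\beta)=\int_0^1v^{a-1}e^{-\beta v}dv,\quad G_a=-\frac{Z_a'}{Z_a},\quad H_a=\beta G_a,\quad D_a=\frac{e^{-\beta}}{Z_a},\quad R_a=\frac{\beta H_a'}{H_a}.$$
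A subscript $j$ stands for $a=\lambda_j$. Lemma A.1 collects the properties of these functions. In particular, $H_a$ increases from $0$ to $a$.

An updated factor is proportional to $u_j^{h_j}\exp(-\beta_ju_j^{2k_j})$. After the first sweep the update reads
$$\beta_j\leftarrow n\prod_{i\ne j}G_i(\beta_i),\tag{3.1}$$
which is the recursion of [1] with $\beta_j=n\mu_j$. For non-minimal $j$, let $C_j$ solve $H_j(C_j)=\lambda$. Set
$$\omega_n=\Big(n\lambda^{d-1}\Big/\prod_{\lambda_j>\lambda}C_j\Big)^{1/m},$$
$$C_*=(d-1)(\lambda-\lambda\log\lambda)+m\log\Gamma(\lambda)+\sum_{\lambda_j>\lambda}\log\big(C_j^\lambda Z_j(C_j)\big)-\sum_j\log(2k_j).$$

**Theorem 3.1.** *For a monomial form the following hold.*

*(a) For every $n$, CAVI has exactly one fixed point $\rho^*$. It is the unique maximizer of the ELBO over product densities. CAVI converges to it from every initialization, at the geometric rate (3.4).*

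*(b) As $n\to\infty$, $\beta_j^*=\omega_n+o(1)$ for minimal $j$, and $\beta_j^*\to C_j$ for the other $j$. Moreover,*
$$\mathrm{ELBO}(\rho^*)=-\lambda\log n+C_*-\frac{m+o(1)}{\Gamma(\lambda)}\,\omega_n^{\lambda-1}e^{-\omega_n}.$$

*(c) Let $\varrho_n$ be the spectral radius of the Jacobian of a sweep at $\rho^*$. If $m=1$, then $1-\varrho_n\to\min_{\lambda_j>\lambda}R_j(C_j)>0$. If $m\ge2$, then*
$$1-\varrho_n\sim\frac{1-\cos(2\pi/m)}{\Gamma(\lambda+1)}\,\omega_n^{\lambda+1}e^{-\omega_n}.$$

For $m\ge2$, part (c) shows that the parameters converge extremely slowly. The ELBO converges much sooner. Let $T_n(\varepsilon)$ be the least $t$ such that
$$\mathrm{ELBO}(\rho^*)-\mathrm{ELBO}(\rho^{(t)})\le\varepsilon\quad\text{for every initialization.}$$
Arrange $1,\dots,d$ on a circle. An *arc* is a maximal run of consecutive non-minimal coordinates. Let $r$ be the largest number of critical coordinates in one arc.

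**Theorem 3.2.** *Fix a monomial form and $\varepsilon>0$, and let $n\to\infty$. If $m=d$, then $T_n(\varepsilon)=O(1)$. If $m<d$, then*
$$T_n(\varepsilon)=\frac{\log n+(r-m)\log\log\log n}{\log(\lambda'/\lambda)}+O(1).$$

The tolerance affects only the bounded term. This is a cutoff with a bounded window, in the sense familiar from Markov chains [13].

Theorem 3.1 follows from the four lemmas below. Theorem 3.2 is proved in Appendix A.4.

#### 3.1.1. The Fixed Point of CAVI

Describe a product density by $X=(x_0,\dots,x_d)$, where
$$x_j=-\log\mathbb E_\rho u_j^{2k_j}>0\quad(j\ge1),\qquad \sum_{j=0}^dx_j=L:=\log(n/\lambda).$$
The second equation defines $x_0$. With $\beta=\lambda e^{x_0+x_j}$, the update of $j$ is
$$x_j\leftarrow-\log G_j(\beta),\qquad x_0\leftarrow\log(H_j(\beta)/\lambda).\tag{3.2}$$
Define $\psi_j$ by $\psi_j(-\log G_j(\beta))=\log(H_j(\beta)/\lambda)$, and put $\delta_j=\log(\lambda_j/\lambda)\ge0$. By Lemma A.1, $\psi_j$ is an increasing diffeomorphism from $(\log(1+1/\lambda_j),\infty)$ onto $(-\infty,\delta_j)$.

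Thus *the update of $j$ preserves $x_0+x_j$ and enforces $x_0=\psi_j(x_j)$*. The sample size enters only through the conserved total $L$. For $s<0$ put
$$X^s=(s,\psi_1^{-1}(s),\dots,\psi_d^{-1}(s)).$$

**Lemma 3.1.** *There is exactly one $s_n<0$ for which $X^{s_n}$ has total $L$. The state $X^*=X^{s_n}$ is the only fixed point, and $s_n\to0$ as $n\to\infty$.*

*Proof.* A sweep changes each $x_j$, $j\ge1$, only once. A fixed point is therefore fixed by each update, which means that $x_0=\psi_j(x_j)$ for all $j$. Hence it equals $X^s$ for some $s<\min_j\delta_j=0$. The total of $X^s$ is continuous and strictly increasing in $s$, with limits $-\infty$ and $+\infty$. ∎

The next lemma is proved in Appendix A.2, together with Theorem 3.1(b).

**Lemma 3.2.** *After the first sweep,*
$$\mathrm{ELBO}=-\lambda\log n+C_*-\mathcal U(X),\qquad\mathcal U(X)=\sum_{j=0}^dU_j(x_j).\tag{3.3}$$
*Here $U_0(x)=\lambda(e^x-1-x)$. For $j\ge1$, $U_j$ is the convex Lipschitz function with $U_j'=\lambda(e^{\psi_j}-1)$ and infimum $0$. It is bounded if $j$ is minimal, and satisfies $U_j(x)\ge cx-C$ otherwise. In both cases $U_j(\psi_j^{-1}(w))\to0$ as $w\to0$.*

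#### 3.1.2. Global and Local Stability

**Lemma 3.3.** *Let $s\le s_n$, and put*
$$\Theta_s=\prod_{j=1}^d(1-e^{s-\delta_j}),\qquad V(t)=\sum_{j=0}^d\big(X_j^s-x_j(t)\big)_+.$$
*Then $V$ is nonincreasing, and $V(t+2)\le\big(1-\Theta_s/(d+1)\big)V(t)$.*

For $s=s_n$ the two states have equal totals, so $V=\frac12\|X-X^*\|_1$. Consequently
$$\|X(t)-X^*\|_1\le\Big(1-\frac{\Theta_{s_n}}{d+1}\Big)^{\lfloor t/2\rfloor}\|X(0)-X^*\|_1.\tag{3.4}$$
From any product density $\rho$, the ELBO thus increases to $\mathrm{ELBO}(\rho^*)$. If $\mathrm{ELBO}(\rho)=\mathrm{ELBO}(\rho^*)$, every update has zero gain, so $\rho$ is fixed. This proves Theorem 3.1(a).

**Lemma 3.4.** *Write $R_j=R_j(\beta_j^*)$. The nonzero eigenvalues of the Jacobian of a sweep at $\rho^*$ are the roots $z\ne1$ of*
$$\prod_{j=1}^d(z-1+R_j)=z^{d-1}\prod_{j=1}^dR_j.\tag{3.5}$$

Both lemmas and Theorem 3.1(c) are proved in Appendix A.3.

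#### 3.1.3. Consequences of Multiplicity

No bifurcation occurs as $n$ grows. The equations in [1, Lemma 3.1] arise on replacing $H_\lambda=\lambda-D_\lambda$ by its limit $\lambda$. After this replacement, only the product of the minimal parameters is constrained. The omitted term is exponentially small but strictly monotone, and it forces those parameters to be equal.

The unequal values in Cases 2 and 3 of [1, Table 1] are therefore not fixed points. The very small gap in Theorem 3.1(c) suggests why a numerical stopping rule would accept them. Multiplicity slows the parameters, but by Theorem 3.2 it has no effect on the leading term of $T_n(\varepsilon)$ when $m<d$.

## 4. CAVI with Amplitude and Noise

### 4.1. Recovering the RLCT

We return to (2.1) and allow $k_j=0$. Suppose that $\log b$ and $\xi$ are continuously differentiable, with values and first partial derivatives bounded by $M$. They may depend on $n$. Constants may now depend on $M$. For $j\in J$ write $\mathcal D_j=(2k_j)^{-1}u_j\partial_j$.

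**Theorem 4.1.** *The following hold for every $n\ge2$ and every initialization.*

*(a) All but at most $C\log n$ values of $t$ satisfy*
$$\min_{j\in J}\big|\mathrm{ELBO}(\rho^{(t)})+\lambda_j\log n\big|\le C.$$
*In particular, this bound holds at every fixed point.*

*(b) Suppose that all $\lambda_j$ are equal, or that for some minimal $i$ and some $\chi>0$,*
$$\max_u\mathcal D_i\log b+\Big(\sqrt{\lambda'}+\tfrac12\|\xi\|_\infty\Big)\max_u\mathcal D_i\xi\le\lambda'-\lambda-\chi.\tag{4.1}$$
*Then $|\mathrm{ELBO}(\rho^{(t)})+\lambda\log n|\le C$ for all $t\ge C\log n$. Here $C$ may also depend on $\chi$.*

The proof is in Appendix A.5. By Theorem 3.2, the order $\log n$ cannot be reduced in general.

The theorem is deterministic. It therefore applies to the random posterior, on the event that the $C^1$ norm of $\xi$ is at most $M$. Condition (4.1) always holds on a thin enough chart. Indeed, restricting $u_i$ to $[0,\epsilon]$ and rescaling gives, up to a constant factor, a standard form with sample size $\epsilon^{2k_i}n$ in which both maxima are at most $\epsilon M/2$.

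### 4.2. Sharpness and Traps

**Theorem 4.2.** *Let all $k_j\ge1$. Let $a>\lambda$ be any of the $\lambda_j$, and let $\kappa>a-\lambda$. Take $\xi\equiv0$ and*
$$b(u)=\prod_{\lambda_i<a}(\eta+u_i^{2k_i})^\kappa,$$
*with $\eta>0$ fixed and sufficiently small. For every $n$, CAVI has a locally attracting fixed point with ELBO $-a\log n+O(1)$. If $\lambda_1=a$, the run started from the prior, proportional to $u^{\mathrm h}b(u)$, has ELBO $-a\log n+O(1)$ uniformly in $t\ge2$.*

The proof is in Appendix A.6. These amplitudes are positive and analytic, so every exponent in Theorem 4.1(a) can occur. For $a=\lambda'$ we have $\mathcal D_i\log b\le\kappa$, and $\kappa$ can be arbitrarily close to $\lambda'-\lambda$. Hence the constant $\lambda'-\lambda$ in (4.1) cannot be increased.

For example, $\gamma=u_2(\eta+u_1^2)\exp(-nu_1^2u_2^2)$ has RLCT $1/2$. For small $\eta$ it has an attracting fixed point with ELBO $-\log n+O(1)$.

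## 5. Conclusion

We have shown that:

1. A monomial form has one fixed point, which is globally attracting and has explicit asymptotics.
2. Its ELBO has a cutoff, whose location is determined within $O(1)$ sweeps.
3. With amplitude and noise, (4.1) guarantees recovery of the RLCT from every initialization, and its constant is sharp.

Some questions remain open. For general $b$ and $\xi$ we obtain only the order of the iteration complexity, and we do not count the fixed points. We also work on a single chart. It would be useful to know how CAVI behaves when it must choose among several charts.

## References

[1] S. Plummer, A. Bhattacharya, D. Pati, and Y. Yang. Asymptotic behavior of the coordinate ascent variational inference in singular models. *Conference on Parsimony and Learning*, PMLR 280:652–674, 2025.

[2] A. Bhattacharya, D. Pati, S. Plummer, and Y. Yang. Evidence bounds in singular models: probabilistic and variational perspectives. *Statistical Science*. Earlier version by the first three authors, arXiv:2008.04537.

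[3] A. Bhattacharya, D. Pati, and Y. Yang. On the convergence of coordinate ascent variational inference. arXiv:2306.01122.

[4] M. Arnese and D. Lacker. Convergence of coordinate ascent variational inference for log-concave measures via optimal transport. arXiv:2404.08792.

[5] H. Lavenant and G. Zanella. Convergence rate of random scan coordinate ascent variational inference under log-concavity. arXiv:2406.07292.

[6] R. Caprio, A. Corenflos, and S. Power. Wasserstein contraction of coordinate ascent variational inference. arXiv:2605.30253.

[7] D. Lacker, S. Mukherjee, and L. C. Yeung. Mean field approximations via log-concavity. *International Mathematics Research Notices*, 2024(7):6008–6042.

[8] T. M. Pham, D. Le, and N. Ho. Weak limits and phase transitions in variational inference for mixture models. arXiv:2612.16309.

[9] M. G. Crandall and L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proceedings of the AMS*, 78:385–390, 1980.

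[10] G. Como, E. Lovisari, and K. Savla. Throughput optimality and overload behavior of dynamical flow networks under monotone distributed routing. arXiv:1308.1993.

[11] S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

[12] S. Watanabe. *Mathematical Theory of Bayesian Statistics*. CRC Press, 2018.

[13] P. Diaconis. The cutoff phenomenon in finite Markov chains. *PNAS*, 93:1659–1664, 1996.

## A. Appendix

### A.1. Preliminary Estimates

**Lemma A.1.** *The function $G_a$ decreases from $a/(a+1)$ to $0$, with $G_a'<0$. The function $H_a=a-D_a$ increases from $0$ to $a$, with $H_a'>0$. For $\beta>0$ we have $D_a/a\le R_a<1$. As $\beta\to\infty$,*
$$Z_a\sim\Gamma(a)\beta^{-a},\qquad D_a\sim\frac{\beta^ae^{-\beta}}{\Gamma(a)},\qquad R_a\sim\frac{\beta^{a+1}e^{-\beta}}{\Gamma(a+1)}.$$
*Moreover,*
$$\psi_j^{-1}(\delta_j-\eta)=\log\log(1/\eta)+O(1)\qquad(\eta\downarrow0).\tag{A.1}$$

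*Proof.* Under the density proportional to $v^{a-1}e^{-\beta v}$ on $[0,1]$, the mean is $G_a$ and the variance is $-G_a'$. Integration by parts gives $H_a=a-D_a$, and differentiation gives $H_a'=D_a(1-G_a)>0$. Hence $R_a=D_a(1-G_a)/G_a\ge D_a/a$. Also $R_a=1+\beta G_a'/G_a<1$.

The substitution $v\mapsto v/\beta$ gives the asymptotics of $Z_a$, and the other limits follow. Finally, $\psi_j=\delta_j-\eta$ means $D_j(\beta)=\lambda_j(1-e^{-\eta})$. Then $\beta\sim\log(1/\eta)$, and the argument of $\psi_j$ is $\log(\beta/H_j(\beta))$. ∎

The next lemma holds for the general form of Section 4. Put $x_j=-\log\mathbb Eu_j^{2k_j}$ and $\tau=n\mathbb Eu^{2\mathrm k}$. For a monomial form, $\tau=\lambda e^{x_0}$.

**Lemma A.2.** *Once $j\in J$ has been updated,*
$$\mathbb Eu_j^{4k_j}\le Ce^{-2x_j},\qquad\rho_j(1)\le C\exp(-ce^{x_j}).$$
*From the end of the first sweep onward, $c\le\tau\le C$. After each sweep $t\ge2$,*
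$$\sum_{j\in J}x_j=\log n+O(1),\qquad\mathrm{ELBO}=-\sum_{j\in J}\lambda_jx_j+O(1).\tag{A.2}$$

*Proof.* Consider an update of $j\in J$. Put $v=u_j^{2k_j}$ and $\beta=n\prod_{i\ne j}e^{-x_i}$. By Jensen's inequality, the exponent in the update differs from $-\beta v$ by at most $M+M\sqrt{\beta v}\le\beta v/2+C$. Since $Z_a(\beta)\asymp(1+\beta)^{-a}$, the new factor satisfies
$$c(1+\beta)^{\lambda_j}e^{-3\beta v/2}\le\rho_j(u_j)/u_j^{h_j}\le C(1+\beta)^{\lambda_j}e^{-\beta v/2}.$$
It follows that $e^{-x_j}\asymp(1+\beta)^{-1}$ and $\mathbb Ev^2\le C(1+\beta)^{-2}$. This gives the first two bounds, and also
$$\mathbb E\log(\rho_j/u_j^{h_j})=\lambda_jx_j+O(1).$$

The new value of $\tau$ is $\beta e^{-x_j}\asymp\min(1,\beta)$, and $\beta$ is at least the old value. Thus $c\min(1,\tau_{\rm old})\le\tau_{\rm new}\le C$. Updates outside $J$ do not change $\tau$.

If some update of $j\in J$ in a sweep has $\beta\ge1$, that sweep therefore ends with $\tau\ge c$. Otherwise all $x_j\le C$ at its end, and $\tau\ge cn$. So $\tau\asymp1$ at the end of every sweep, and throughout the next one.

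For $j\notin J$, the nonconstant part of the exponent is bounded by $M+M\sqrt\tau$. From the second sweep on, this gives $\mathbb E\log(\rho_j/u_j^{h_j})=O(1)$. The remaining terms of the ELBO are bounded by $M+\tau+M\sqrt\tau$. Since $\sum_{j\in J}x_j=\log(n/\tau)$, (A.2) follows. ∎

### A.2. Proofs of Lemma 3.2 and Theorem 3.1(b)

Direct integration gives
$$\mathrm{ELBO}=-\lambda e^{x_0}+\sum_{j=1}^d\big[H_j(\beta_j)+\log Z_j(\beta_j)-\log(2k_j)\big].$$
For $x=-\log G_j(\beta)$, put $F_j(x)=-H_j(\beta)-\log Z_j(\beta)-\lambda x$. Using $\sum_{j=0}^dx_j=\log(n/\lambda)$, we obtain
$$\mathrm{ELBO}+\lambda\log n=-U_0(x_0)-\lambda+\lambda\log\lambda-\sum_{j=1}^d\big[F_j(x_j)+\log(2k_j)\big].$$
We have $(H_j+\log Z_j)'=\beta G_j'$ and $dx/d\beta=-G_j'/G_j$. Hence $F_j'=H_j-\lambda=\lambda(e^{\psi_j}-1)$, which is increasing and bounded.

If $j$ is minimal, Lemma A.1 shows that $F_j$ decreases to $-\lambda+\lambda\log\lambda-\log\Gamma(\lambda)$. Otherwise $F_j$ has limiting slope $\lambda_j-\lambda>0$. Its minimum is at $\beta=C_j$, with value $-\lambda+\lambda\log\lambda-\log(C_j^\lambda Z_j(C_j))$. Taking $U_j=F_j-\inf F_j$ proves Lemma 3.2.

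At the fixed point, $H_j(\beta_j^*)=\tau=n\prod_iG_i(\beta_i^*)$ for every $j$. Therefore
$$\prod_j\beta_j^*=n\tau^{d-1}.$$
Since $s_n\to0$, we have $\tau\to\lambda$, and $\beta_j^*\to C_j$ for non-minimal $j$. The common value $\beta^*$ of the minimal parameters thus satisfies $\beta^*\sim\omega_n$.

It follows that $\lambda-\tau=D_\lambda(\beta^*)=O(e^{-\omega_n/2})$. As $H_j'(C_j)>0$, the same bound holds for $\beta_j^*-C_j$. The product identity now gives $\beta^*=\omega_n(1+O(e^{-\omega_n/2}))=\omega_n+o(1)$.

Since $dx/d\log\beta=1-R_j$, each minimal coordinate contributes
$$U_j(x_j^*)=\int_{\beta^*}^\infty D_\lambda(1-R_\lambda)\frac{d\beta}{\beta}\sim\frac{\omega_n^{\lambda-1}e^{-\omega_n}}{\Gamma(\lambda)}.$$
The other terms of $\mathcal U(X^s)$ vanish to second order at $s=0$. They contribute $O(s_n^2)=O(D_\lambda(\beta^*)^2)$, which is negligible. ∎

### A.3. Proofs of Lemmas 3.3 and 3.4 and Theorem 3.1(c)

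*Proof of Lemma 3.3.* Let $e=X-X^s$, so that $\sum_je_j\ge0$. Write $y^-=\max(-y,0)$. By (3.2) and the mean value theorem in $\log\beta$, the update of $j$ acts as
$$(e_0,e_j)\mapsto(\theta\pi,(1-\theta)\pi),\qquad\pi=e_0+e_j,$$
where $\theta\in(0,1)$ is a value of $R_j$. If $\pi<0$, this value is taken at a parameter below the one defining $X_j^s$. Since $R_j\ge D_j/\lambda_j$ and $D_j$ decreases, we then have $\theta\ge1-e^{s-\delta_j}$.

The update lowers $V$ by $e_0^-+e_j^--\pi^-\ge0$. Let $\Delta$ be the total decrease during sweeps $t+1$ and $t+2$.

Choose $i$ with $e_i^-\ge V(t)/(d+1)$ at time $t$. Consider the $d$ consecutive updates that start at the next update of $\max(i,1)$. In the first, $\pi^-$ is at least $V(t)/(d+1)$ minus the decrease at that update. In the update following that of $j$, it is at least $1-e^{s-\delta_j}$ times the previous $\pi^-$, minus the new decrease. All $d$ updates therefore have
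$$\pi^-\ge\Theta_sV(t)/(d+1)-\Delta.$$
If the right side were positive, all entries of $e$ would be negative after these updates. This contradicts $\sum_je_j\ge0$. ∎

*Proof of Lemma 3.4.* The linearized update is the map above with $\theta=R_j$. The Jacobian of (3.1) is conjugate to the restriction of the linearized sweep to vectors with sum zero.

Let $c_0=e_0$, and let $c_j$ be the zeroth entry after update $j$. For $z\ne0$, the eigenvector equations are equivalent to
$$e_j=\frac{1-R_j}{zR_j}c_j,\qquad(z-1+R_j)c_j=zR_jc_{j-1},\qquad c_d=zc_0.$$
If one $c_j$ vanishes, they all do. Multiplying the equations shows that a nonzero solution exists exactly when (3.5) holds. Zero is not a root, because $R_j<1$.

The sweep preserves sums, so eigenvectors with $z\ne1$ have sum zero. For $z=1$ all entries of the eigenvector have the same sign, so its sum is nonzero. ∎

*Proof of Theorem 3.1(c).* For minimal $j$, $R_j$ equals
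$$R^*:=R_\lambda(\beta^*)\sim\omega_n^{\lambda+1}e^{-\omega_n}/\Gamma(\lambda+1).$$
By continuity of roots, $d-m$ roots of (3.5) tend to the numbers $1-R_j(C_j)\in(0,1)$, and $m$ roots tend to $1$.

Put $z=1-R^*y$ and divide (3.5) by $\prod_jR_j$. The difference of the two sides converges locally uniformly to $(1-y)^m-1$. By Hurwitz's theorem, the $m$ roots near $1$ are
$$z=1-R^*\big(1-e^{2\pi\mathrm il/m}+o(1)\big),\qquad0\le l<m.$$
The root with $l=0$ is $z=1$ and is discarded. The others have modulus $1-R^*(1-\cos(2\pi l/m)+o(1))$. Taking the largest remaining modulus proves both cases. ∎

### A.4. Proof of Theorem 3.2

Put $\ell=\log\log L$. If $m<d$, put
$$\delta=\log(\lambda'/\lambda),\qquad T=\lceil(L+(r-m)\ell)/\delta\rceil.$$
We must show that $T_n(\varepsilon)=T+O(1)$. Throughout, $n$ is large.

Call $w_j(t)=\psi_j(x_j(t))$ the *output* of $j$ in sweep $t$. It is the value of $x_0$ just after that update. The *input* is $w_{j-1}(t)$, where $w_0(t)=x_0(t-1)$. Conservation reads
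$$x_j(t)=x_j(t-1)+w_{j-1}(t)-w_j(t).\tag{A.3}$$
Outputs of minimal coordinates are negative. Since $\psi_j$ increases, (A.3) also gives a *maximum principle*: $w_j(t)$ lies between $w_{j-1}(t)$ and $w_j(t-1)$.

By Lemma A.2, $x_0$ is bounded after the first sweep. Each later update therefore changes $X$ by $O(1)$.

**Step 1: the sum of $x_j$ over each arc is bounded at time $T+O(1)$.** Fix an arc. By the preceding remark, we may discard a bounded number of initial updates and rotate the labels. We can then assume that $d$ is minimal, that the arc is $\{p+1,\dots,d-1\}$, and that $-C\le w_0(t)<0$ for all $t\ge1$. Here $p$ is minimal, or $p=0$ if $m=1$. In either case $w_p(t)<0$.

Apply Lemma 3.3 with $s=-L^{-1/(2m)}$. By (A.1), the minimal entries of $X^s$ are $\ell+O(1)$, and the others are bounded. Hence $s\le s_n$, $V(0)\le C\ell$ and $\Theta_s\ge cL^{-1/2}$. Since $T\asymp L$, we get $V(T)\le1$. Thus
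$$x_j(T)\ge\ell-C\quad\text{for every minimal }j.\tag{A.4}$$

For $p\le j<d$ and $0\le t\le T$, define
$$S_j(t)=\sum_{l=p+1}^jx_l(t)+\sum_{\sigma=t+1}^Tw_p(\sigma).$$
Then $S_p\le0$, and our aim is to bound $S_{d-1}(T)$. The set $\{1,\dots,p\}$ contains $m-1$ minimal coordinates. Summing (A.3) over this set and using (A.4) gives
$$\sum_{\sigma=1}^Tw_p(\sigma)\le\sum_{l=1}^px_l(0)-(m-1)\ell+C.$$
Hence $S_j(0)\le L_0:=L-(m-1)\ell+C$. Note that $\delta T\ge L_0+(r-1)\ell-C$.

For $j>p$ we have $S_j(t)=S_{j-1}(t)+x_j(t)=S_j(t-1)-w_j(t)$. Let $y$ be any point in the domain of $\psi_j$. Separating the cases $x_j(t)\le y$ and $x_j(t)>y$ gives
$$S_j(t)\le\max\{S_{j-1}(t)+y,\ S_j(t-1)-\psi_j(y)\}.\tag{A.5}$$

Let $i$ be the first critical coordinate of the arc, with $i=d$ if there is none. Fix $\bar\delta>\delta$ smaller than every $\delta_j$ that exceeds $\delta$. Induction in (A.5), with $y=\psi_j^{-1}(\bar\delta)$, gives
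$$S_j(t)\le(L_0-\bar\delta t)_++\sum_{l=p+1}^j\psi_l^{-1}(\bar\delta)\le(L_0-\bar\delta t)_++C\qquad(p\le j<i).$$
This finishes the step if $i=d$.

Otherwise, for integers $\nu\ge0$ put $\eta_\nu=(\nu+2)^{-2}$ and $y(\nu)=\psi_i^{-1}(\delta-\eta_\nu)$. This function increases. By (A.1), $y(\nu)=\log\log(\nu+2)+O(1)$, so $y(T)=\ell+O(1)$.

For $i<j<d$, let $y_j(\nu)=y(\nu)$ if $j$ is critical, and $y_j(\nu)=\psi_j^{-1}(\delta)$ otherwise. For $i\le j<d$ and $0\le\nu\le T$, define
$$Y_j(\nu)=K+\delta\nu-\sum_{j<l<d}y_l(\nu)-\sum_{0\le\sigma<\nu}(\eta_\sigma+\eta_{T-\sigma}).$$
The last sum is bounded. Therefore
$$Y_j(\nu)\ge K+\delta\nu-(r-1)y(\nu)-C,\qquad Y_j(\nu+1)-Y_j(\nu)\le\delta-\eta_\nu-\eta_{T-\nu}.$$
Write $\nu=T-t$. Using $y(\nu)\le\ell+C$ and $ry(\nu)\le\delta\nu+C$, the first inequality yields
$$Y_j(\nu)\ge K-C+\max\{L_0-\delta t,\ y(\nu)\}.$$

We claim that $S_j(t)\le Y_j(T-t)$ if the constant $K$ is large. This holds at $t=0$. We induct on $t$ and, for each $t$, on $j$.

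For $j=i$, use (A.5) with $y=y(\min(t,\nu))$. Since $\psi_i(y)\ge\delta-\eta_\nu-\eta_t$, the second entry of the maximum is at most $Y_i(\nu)$. Since $y(t)\le(\bar\delta-\delta)t+C$, the first entry is at most
$$(L_0-\bar\delta t)_++C+y(\min(t,\nu))\le C+\max\{L_0-\delta t,\ y(\nu)\}\le Y_i(\nu).$$
For $j>i$, use $y=y_j(\nu)$. The two entries are at most $Y_{j-1}(\nu)+y_j(\nu)=Y_j(\nu)$ and $Y_j(\nu+1)-\delta+\eta_\nu\le Y_j(\nu)$.

This proves the claim, and $S_{d-1}(T)\le Y_{d-1}(0)=K$.

**Step 2: a bounded number of further sweeps suffices.** By Step 1 and Lemma 3.2, $\mathcal U\le C$ at time $T+O(1)$. If $m=d$, this already holds at time $2$.

An update minimizes $U_0(x_0)+U_j(x_j)$ with $x_0+x_j$ fixed. The function $U_j$ is convex, and $U_0''\ge c$ on the range of $x_0$. The update therefore lowers $\mathcal U$ by at least $c(w_{j-1}(t)-w_j(t))^2$.

Since $\mathcal U\ge0$, one of the next $N$ sweeps has all its outputs within $C/\sqrt N$ of each other. At the end of that sweep $x_0=w_d$, and $X$ has the same total as $X^{s_n}$. Hence $s_n$ lies between the smallest and the largest output, and
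$$\max_j|w_j|\le|s_n|+C/\sqrt N.$$
By Lemmas 3.1 and 3.2, $\mathcal U\le\varepsilon$ once $N$ and $n$ exceed constants depending on $\varepsilon$. The ELBO gap is $\mathcal U(X)-\mathcal U(X^*)\le\mathcal U(X)$. This proves both upper bounds.

**Step 3: the lower bound.** Rotating the update order changes $T_n(\varepsilon)$ by at most one, because $t+1$ sweeps in either order contain $t$ sweeps in the other. We may thus assume that $d$ is minimal and that the arc ending at $d-1$ has $r$ critical coordinates. Let $i$ be the first of them.

Put $\eta=\delta/32$ and initialize with
$$x_0=-\eta,\qquad\psi_j(x_j)=-\eta\ \ (1\le j<i\text{ or }j=d),\qquad\psi_j(x_j)=\delta/2\ \ (i<j<d).$$
The remaining entry is $x_i=L-O(1)$. Any positive $x_1,\dots,x_d$ are realized by a product density.

Consider times $t\le2L/\delta$. By the maximum principle, all outputs are at least $-\eta$, and the outputs of coordinates $j<i$ are negative. We need three estimates.

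*(i) For minimal $j<i$, $x_j(t)\le\ell+C$.* The input is negative. So whenever $x_j(t)>\psi_j^{-1}(-1/L)$, (A.3) gives $x_j(t)-x_j(t-1)\le1/L$. Thus $x_j(t)\le\psi_j^{-1}(-1/L)+t/L$, and (A.1) applies.

*(ii) $\sum_{\sigma\le t}|w_d(\sigma)|\le C$.* The entry $x_i$ drops by at most $2\delta$ per sweep. For $t\le L/(4\delta)$ we therefore have $x_i(t)\ge L/2-C$ and $w_i(t)\ge\delta/2$. The maximum principle gives $w_{d-1}(t)\ge\delta/2$, so $x_d(t)\ge\delta t/2$ at these times.

Afterwards $x_d$ drops by at most $\eta$ per sweep, so it stays above $L/16-C$. Hence $x_d(t)\ge\delta t/32-C$ throughout. By (A.1), $|\psi_d(x)|\le\exp(-ce^x)$ for large $x$. Together with $|w_d|\le\eta$, this proves (ii).

*(iii) For $i\le j<d$, put $A_j(t)=\sum_{\sigma=1}^t(\delta-w_j(\sigma))$, and let $r_j$ count the critical coordinates in $(i,j]$. Then $A_j(t)\ge r_j\log\log t-C$ for $t\ge C$.*

We have $A_i\ge0$, because $w_i<\delta$. For $j>i$, (A.3) gives
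$$A_j(t)=A_{j-1}(t)+x_j(t)-x_j(0),\qquad x_j(0)=O(1).$$
This settles the induction step when $j$ is not critical.

If $j$ is critical, $A_j$ is increasing. Put $y=\psi_j^{-1}(\delta-t^{-1/2})=\log\log t+O(1)$. If $x_j(\sigma)\ge y$ for some $\sigma\in[t/2,t]$, then
$$A_j(t)\ge A_j(\sigma)\ge A_{j-1}(\sigma)+y-C\ge r_j\log\log t-C.$$
Otherwise $\delta-w_j\ge t^{-1/2}$ on that whole interval, and $A_j(t)\ge\sqrt t/2$. This proves (iii).

Now let $L/(2\delta)\le t\le2L/\delta$. By (ii) and (iii),
$$x_d(t)=x_d(0)+\delta t-A_{d-1}(t)-\sum_{\sigma=1}^tw_d(\sigma)\le\delta t-(r-1)\ell+C.$$
All other minimal coordinates precede $i$. By (i) and conservation,
$$\sum_{\lambda_j>\lambda}x_j(t)\ge L+(r-m)\ell-\delta t-C\ge\delta(T-t)-C.$$
Take $t=T-N$. Lemma 3.2 and $\mathcal U(X^*)\to0$ show that the ELBO gap is at least $cN-C$. This exceeds $\varepsilon$ for a large constant $N$. The gap is nonincreasing in time, so $T_n(\varepsilon)>T-N$. ∎

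### A.5. Proof of Theorem 4.1

By (A.2), for $t\ge2$,
$$-\max_{j\in J}\lambda_j\log n-C\le\mathrm{ELBO}(\rho^{(t)})\le-\lambda\log n+C.$$
Call a sweep $t\ge3$ *quiet* if it raises the ELBO by at most $\eta$, a small constant chosen below. At most $C\eta^{-1}\log n$ sweeps fail to be quiet.

Fix a quiet sweep, and let $\rho^{[j]}$ be the product density just after its $j$th update. Put
$$f(u)=nu^{2\mathrm k}-\tfrac12\sqrt n\,u^{\mathrm k}\xi(u),\qquad\Lambda_j=\mathbb E_{\rho^{[j]}}f.$$
Lemma A.2 gives $\mathbb E_{\rho^{[j]}}f^2\le C(\tau^2+\tau)\le C$. The divergence $\mathrm{KL}(\rho^{[j]}\|\rho^{[d]})$ is the sum of the gains at updates $j+1,\dots,d$, so it is at most $\eta$. The Cauchy–Schwarz inequality and the bound $\int(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p\|q)$ give
$$|\Lambda_j-\Lambda_d|\le C\sqrt\eta.$$

For $j\in J$, insert the update formula into $\int_0^1(u_j\rho_j)'\,du_j=\rho_j(1)$ and divide by $2k_j$. The result is
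$$\Lambda_j=\lambda_j+\mathbb E_{\rho^{[j]}}\big[\mathcal D_j\log b+\sqrt n\,u^{\mathrm k}\mathcal D_j\xi\big]-\frac{\rho_j(1)}{2k_j}.\tag{A.6}$$
The expectation has absolute value at most
$$M(\mathbb Eu_j^2)^{1/2}(1+\sqrt\tau)\le Ce^{-x_j/(2k_j)}.$$
By Lemma A.2, the boundary term also tends to zero as $x_j\to\infty$. Given $\zeta>0$, we can therefore choose constants $\eta$ and $B$ such that every quiet sweep satisfies, for all $j\in J$,
$$|\Lambda_j-\Lambda_d|\le\zeta,\qquad\text{and}\qquad|\lambda_j-\Lambda_d|\le\zeta\ \text{ if }x_j\ge B.\tag{A.7}$$

*(a)* Take $2\zeta$ smaller than every nonzero difference of the $\lambda_j$. Then all coordinates with $x_j\ge B$ have the same exponent $a$, and (A.2) gives $\mathrm{ELBO}=-a\log n+O(1)$. If there are no such coordinates, then $\log n=O(1)$ and the same holds with $a=\lambda$. At a fixed point every sweep $t\ge3$ is quiet.

*(b)* If all $\lambda_j$ are equal, the claim is (A.2). Otherwise, let $\kappa_b$ and $\kappa_\xi$ be the two maxima in (4.1). Both are nonnegative, because $\mathcal D_i$ vanishes on $u_i=0$. Under $\rho^{[i]}$, the definition of $f$ and (A.6) give
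$$\tau-\tfrac12\|\xi\|_\infty\sqrt\tau\le\Lambda_i\le\lambda+\kappa_b+\kappa_\xi\sqrt\tau.$$
Put $\bar\Lambda=\max(\Lambda_i,\lambda')$. The left inequality implies $\sqrt\tau\le\frac12\|\xi\|_\infty+\sqrt{\bar\Lambda}$. The right inequality and (4.1) then give
$$\Lambda_i\le\frac{\bar\Lambda}{\lambda'}\Big[\lambda+\kappa_b+\kappa_\xi\big(\tfrac12\|\xi\|_\infty+\sqrt{\lambda'}\big)\Big]\le\frac{\bar\Lambda}{\lambda'}(\lambda'-\chi)<\bar\Lambda.$$
Hence $\bar\Lambda=\lambda'$ and $\Lambda_i\le\lambda'-\chi$.

Take $2\zeta<\chi$. By (A.7), every $j$ with $x_j\ge B$ has $\lambda_j<\lambda'$ and is therefore minimal. By (A.2), a quiet sweep ends with ELBO $-\lambda\log n+O(1)$. Such a sweep occurs by time $C\log n$. Monotonicity and the upper bound on the ELBO extend the conclusion to all later times. ∎

### A.6. Proof of Theorem 4.2

The amplitude is a product, so an update again depends only on $\beta=\tau e^{x_j}$. For $\lambda_j<a$, let $\tilde G_j(\beta)$ be the mean of the density proportional to $v^{\lambda_j-1}(\eta+v)^\kappa e^{-\beta v}$ on $[0,1]$. For the other coordinates let $\tilde G_j=G_j$. Put $\tilde H_j=\beta\tilde G_j$. The update is
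$$x_j\leftarrow-\log\tilde G_j(\beta),\qquad\tau\leftarrow\tilde H_j(\beta).$$
We have $\tilde G_j'<0$, because $-\tilde G_j'$ is a variance.

Let $\lambda_j<a$. As $\eta\to0$, dominated convergence shows that $\tilde H_j\to H_{\lambda_j+\kappa}$ in $C^1$ on compact subsets of $[0,\infty)$. The limit has positive derivative and supremum $\lambda_j+\kappa>a$. For small $\eta$ there is therefore a $\bar\beta_j$ with
$$\tilde H_j(\bar\beta_j)=a,\qquad\tilde H_j'>0\text{ on }[0,\bar\beta_j].$$
By Lemma A.1, such a $\bar\beta_j$ also exists when $\lambda_j>a$. These numbers do not depend on $n$. Define
$$\Omega=\{\tau\le a,\ \ x_j\le\log(\bar\beta_j/a)\text{ whenever }\lambda_j\ne a\}.$$

This set is invariant. If $\lambda_j\ne a$, then $\beta=\tau e^{x_j}\le\bar\beta_j$ on $\Omega$. The update thus gives $\tau\le a$ and $x_j\le-\log\tilde G_j(\bar\beta_j)=\log(\bar\beta_j/a)$. If $\lambda_j=a$, the update always gives $\tau<a$.

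By (A.2), a trajectory in $\Omega$ has ELBO $-a\log n+O(1)$ for $t\ge2$. The prior has $x_j=-\log\tilde G_j(0)$, so it satisfies the constraints on the $x_j$. If $\lambda_1=a$, its first update lands in $\Omega$.

It remains to find an attracting fixed point in $\Omega$. For $\tau\in(0,a)$, solve $\tilde H_j(\beta_j)=\tau$, taking $\beta_j<\bar\beta_j$ when $\lambda_j\ne a$. The function
$$\log\tau-\sum_j\log\tilde G_j(\beta_j)$$
is continuous and increases from $-\infty$ to $+\infty$. It therefore equals $\log n$ for some $\tau$, which gives a fixed point in $\Omega$.

At this point $\beta_j\tilde H_j'/\tilde H_j\in(0,1)$ for every $j$. As in Appendix A.3, the linearized sweep in $(\log\tau,x_1,\dots,x_d)$ is then a column-stochastic matrix whose first row is strictly positive. Let $\theta>0$ be the smallest entry of that row. Subtracting $\theta$ from the whole row leaves a nonnegative matrix with column sums $1-\theta$, and does not change the action on vectors with sum zero. The linearized sweep thus contracts those vectors in $\ell^1$, and the fixed point is locally attracting. ∎
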